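# How Far Can One Calibration Sample Move OPTQ? Sharp Bounds for Adversarial Calibration Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic OPTQ (GPTQ) can make entrywise errors about $\sqrt N$ times larger than its stochastic variant on a neuron with $N$ weights, but the known examples use specially designed weights. We ask what the calibration data can do alone, when the weights are generic. For every calibration matrix with standard damping, one appended sample of leverage $\eta$ can produce $\exp(\Theta(\eta^{2/3}N))$ different quantized neurons. A sample that gives a constant fraction of the rounding errors a prescribed bias of order $\eta^{2/3}$ grid steps can be found in polynomial time. A Hessian perturbation of relative size $\eta$ does the same for $N/4$ neurons at once. For one sample, the exponent $2/3$ is optimal for diagonal Hessians. For general Hessians the bias is $O(\eta^{1/3})$, and this order is attained after a random rotation of any Hessian whose damped inverse is not nearly scalar.

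## 1. Introduction

Post-training quantization moves the weights of a trained network to a coarse grid, guided by a small calibration set. The standard method, OPTQ [2], rounds the weights of a neuron one at a time and adjusts the remaining ones by least squares. Zhang, Zhang, Colbert, and Saab [1] proved error bounds for this procedure. They also showed that its entrywise error can grow like $\sqrt N$, while stochastic rounding reduces the growth to $\sqrt{\log N}$.

Their examples design the weights together with the data. If instead the low-order digits of the weights are random, then for any fixed calibration set the rounding errors of deterministic OPTQ are independent and centered. Stochastic rounding then appears unnecessary. However, calibration data can be supplied by someone who has seen the weights. This leads to our question:

*If the weights are generic, how far can a small addition to the calibration data push the quantized neuron in a direction fixed in advance?*

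### 1.1. Contributions

Let $w\in\mathbb R^N$ be generic, let $\delta$ be the grid step, and let $q(x)$ be the output of OPTQ after one sample $x$ is appended to the data. For an independent input $z\sim\mathcal N(0,I)$, define the influence of one sample by

$$\mathcal I(\eta)=\mathbb E\ \max_{x:\ x^\top H^{-1}x\le\eta} z^\top\big(w-q(x)\big),\tag{1.1}$$

where $H$ is the damped Hessian of the original data. Under standard damping, the error on $z$ without the extra sample has size $\delta\sqrt N$, and its worst case over all weights has size $\delta N$. We prove (Corollary 5.3) that

$$c\,\eta^{2/3}\delta N\ \le\ \mathcal I(\eta)\ \le\ C\,\eta^{1/3}\delta N,$$

and that both ends are attained.

**An efficient construction for every calibration matrix.**

- One sample, computable in polynomial time, gives a quarter of the rounding errors of a neuron any prescribed biases of order $\eta^{2/3}\delta$ (Theorem 3.3).
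- A Hessian perturbation of relative size $\eta$ does this for $N/4$ neurons simultaneously, with little change in the squared calibration error.

**Upper bounds that hold for all perturbations at once.**

- We bound the bias and the number of reachable outputs (Theorem 4.2). The count has the right exponential order for every calibration matrix (Corollary 3.5).
- For diagonal Hessians, the efficient one-sample construction is optimal.

**The sharp exponent after a random rotation.** Error feedback amplifies a few changed roundings into $\Omega(N)$ changed weights. As a result, the exponent becomes $1/3$ (Theorem 5.1). This lower bound is existential.

### 1.2. Preliminaries and Notation

Let $X\in\mathbb R^{m\times N}$ be the calibration matrix and assume that $H=X^\top X+\lambda I$ is positive definite. As in the main theorems of [1], the alphabet is $\delta\mathbb Z$. Nearest rounding is $\mathcal Q(v)=\delta\lfloor v/\delta+1/2\rfloor$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and subscripts such as $<t$ select coordinates. Running times count real arithmetic operations.

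Write
$$H=R^\top DR,\qquad D=\operatorname{diag}(d_1,\dots,d_N),\qquad \kappa=\frac{\operatorname{Tr}D}{N\min_t d_t},$$
where $R$ is lower triangular with unit diagonal. The $d_t$ are the squared projection norms that govern the bounds of [1]. We say that the damping is *standard* if $\lambda\ge\alpha\|X\|_F^2/N$ for a fixed $\alpha>0$; the choice in [2] has $\alpha=0.01$. Since $\lambda\le d_t\le H_{tt}$, standard damping gives

$$\operatorname{Tr}D\le(1+1/\alpha)N\lambda,\qquad \kappa\le1+1/\alpha.\tag{1.2}$$

**Definition 1.1 (Generic weights).** A random weight vector or matrix is *generic* if its entries are independent and uniform modulo $\delta$.

Any fixed matrix becomes generic after independent $\mathrm{Unif}[-\delta/2,\delta/2]$ variables are added to its entries. Gaussian weights are nearly generic: by Poisson summation, a Gaussian of standard deviation $\sigma\ge\delta$ is, modulo $\delta$, within total variation $2e^{-2\pi^2\sigma^2/\delta^2}$ of uniform.

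**Definition 1.2 (Admissible samples).** A matrix $Y\in\mathbb R^{r\times N}$ is *$\eta$-admissible* if $Y^\top Y\preceq\eta H$. We write $q(Y)$ for the output of OPTQ with Hessian $H+Y^\top Y$, keeping $\lambda$ and the column order fixed. The set of outputs over all $\eta$-admissible $Y$ with $r$ rows is $\mathcal R_r(\eta)$.

For a single row $x^\top$, admissibility says that the *leverage* $x^\top H^{-1}x$ is at most $\eta$. For comparison, the leverages of the $m$ rows of $X$ sum to $\operatorname{Tr}(I-\lambda H^{-1})\le N$.

We set $\delta=1$ in all lemmas, algorithms, and proofs. The positive constants $c,C$ may change from line to line.

## 2. Background and Related Work

### 2.1. Existing Guarantees and Attacks

OPTQ is a linear error-feedback method [3] and is equivalent to Babai's nearest plane algorithm [4, 5]. The closest work to ours is [1, Appendix D], which constructs bad pairs $(X,w)$. George and Saab [6] bound the population error for independently sampled calibration data, and for arbitrary data under stochastic rounding. These results do not describe how the deterministic output varies when data are chosen in response to given weights.

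Known attacks on quantized models modify the full-precision weights [7, 8] or the rounding code [9]. In particular, the idea of implanting a behavior by choosing rounding directions appears in [9]. In our setting both the weights and the code are untouched. Sensitivity to calibration has been studied experimentally [10, 11].

Several of our tools have precedents. The uniformity of the errors is the usual dithering argument [12]. The volume of small neighborhoods of a cube was studied by Jog and Anantharam [13], and Lemma 4.1 is a Cholesky perturbation estimate of the kind in [14]. The square-root growth behind Lemma 5.2 also appears in the mean-field theory of random threshold networks [15].

### 2.2. OPTQ in Triangular Coordinates

Given $q_1,\dots,q_{t-1}$, set

$$v_t=w_t+\sum_{j<t}R_{tj}(w_j-q_j),\qquad y=R(w-q),\quad\text{so that}\quad y_t=v_t-q_t.\tag{2.1}$$

OPTQ chooses $q_t=\mathcal Q(v_t)$ [1, Lemmas D.1 and D.2]. This has the following immediate consequence.

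**Lemma 2.1 ([1]).** *The output of OPTQ satisfies $\|R(w-q)\|_\infty\le1/2$. Conversely, any $q\in\mathbb Z^N$ with $\|R(w-q)\|_\infty<1/2$ is the output.*

Throughout, $y$ is defined using the factor $R$ of the *original* Hessian. The error on an input $z$ is $z^\top(w-q)=a^\top y$, where $a=R^{-\top}z$.

We also use two identities. Suppose that $U$ is unit lower triangular, $\Delta$ is positive diagonal, and $G=(U^\top\Delta U)^{-1}$. Then $UG$ is upper triangular and $UGU^\top=\Delta^{-1}$. Hence

$$(Uy)_t=y_t-G_{t,<t}\,G_{<t,<t}^{-1}\,y_{<t},\qquad \Delta_{tt}^{-1}\ge\lambda_{\min}(G_{\le t,\le t}).\tag{2.2}$$

## 3. Steering OPTQ with Appended Samples

We first choose a desired output by overriding the roundings that are nearly ties. We then construct calibration samples that make unmodified OPTQ return this output.

### 3.1. A Threshold Rule and Its Realization

> **Algorithm 1: The threshold rule**
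>
> Input: $w$, $R$, an integer $1\le n<N$, a set $T\subseteq\{n+1,\dots,N\}$, a width $0<s\le1/4$, and $\mu\in[-1,1]^N$.
>
> 1. Draw independent signs $\sigma_t\in\{\pm1\}$ with $\mathbb E\sigma_t=\mu_t$.
> 2. For $t=1,\dots,N$, compute $v_t$ from (2.1) and set $f_t=v_t-\lfloor v_t\rfloor$.
>    - If $t\in T$ and $|f_t-\frac12|<s$, call $t$ *critical*. Set $q_t=\lfloor v_t\rfloor+\frac{1-\sigma_t}2$ and $S_t=-s\sigma_t$.
>    - Otherwise, set $q_t=\mathcal Q(v_t)$ and $S_t=0$.
> 3. Return $q$.

The number $S_t$ is a shift of $v_t$ that would make nearest rounding agree with the rule.

**Lemma 3.1.** *For generic $w$, the $f_t$ are independent, uniform on $[0,1)$, and independent of the signs. The $y_t$ are independent, $\|y\|_\infty\le1$, and $\|y+S\|_\infty<1/2$ almost surely. For $t\notin T$, $y_t$ is uniform on $[-\frac12,\frac12]$. For $t\in T$,*
$$\mathbb Ey_t=s\mu_t,\qquad \mathbb Ey_t^2=\tfrac1{12}+s^2.$$

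*Proof.* The difference $v_t-w_t$ is determined by $w_{<t}$ and the signs. Conditionally on these, $f_t$ is therefore uniform. Moreover, $y_t$ is a function of $(f_t,\sigma_t)$.

At a critical step, write $u=f_t-\frac12\in(-s,s)$. Then $y_t=u+\sigma_t/2$, and $|y_t+S_t|=|u+\sigma_t(\frac12-s)|<\frac12$. The noncritical values of $f_t$ contribute zero to $\mathbb Ey_t$ by symmetry, and the critical values contribute $s\mu_t$. Compared with nearest rounding, the second moment increases by
$$\int_{-s}^s\Big[(u+\sigma_t/2)^2-(\tfrac12-|u|)^2\Big]du=s^2.\qquad\square$$

With $T=\emptyset$, the lemma describes OPTQ on the original data.

Call a run *regular* if $\|y+S\|_\infty<1/2$, at most $4s|T|$ steps are critical, and at least $n/4$ indices $t\le n$ satisfy $\frac18\le|y_t|\le\frac38$. By Lemma 3.1 and Lemma B.1(1),

$$\mathbb P(\text{the run is not regular})\le e^{-n/8}+e^{-2s|T|/3}.\tag{3.1}$$

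The next lemma is proved in Appendix A.1. The sample that it constructs has two parts. Its first $n$ coordinates align with the early rounding errors, so that OPTQ accumulates a large residual on this sample. Its later coordinates direct OPTQ's correction of that residual to the critical steps.

**Lemma 3.2 (Realization by One Sample).** *Let $0<\eta\le1/2$. Suppose that $d_t\le\Lambda\min_jd_j$ for $t\in T$, where $\Lambda\ge1$, and that*
$$s\le2^{-8}\sqrt{\frac n{\Lambda N}}\ \eta^{2/3}.$$
*Then the output of every regular run equals $q(x)$ for an $\eta$-admissible $x$ computable in polynomial time.*

**Theorem 3.3 (Prescribed Bias).** *Let $N\ge8$ and $0<\eta\le1/2$. Set*
$$n=\lfloor N/2\rfloor,\qquad T=\{t>n:\ d_t\le4\operatorname{Tr}D/N\},$$
*so that $|T|\ge N/4$. With constants depending only on an upper bound for $\kappa$, let $s=c\eta^{2/3}$.*

*Let $W\in\mathbb R^{N\times k}$ be generic, with $k\le N/4$. Fix $M\in[-1,1]^{N\times k}$ vanishing outside the rows in $T$. A randomized polynomial-time algorithm computes $Q\in\delta\mathbb Z^{N\times k}$ such that*

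$$R(W-Q)=\delta\,(sM+\Xi),\tag{3.2}$$

*where the entries of $\Xi$ are independent, centered, and each confined to an interval of length $2$. In addition:*

*(a) If $k=1$, then with probability at least $1-Ce^{-csN}$ it computes a single $\eta$-admissible sample on which OPTQ returns $Q$.*

*(b) For every $k$, with probability at least $1-CNe^{-csN}$ it computes one $\eta$-admissible $Y\in\mathbb R^{N\times N}$ on which OPTQ returns all columns of $Q$.*

*Proof.* Markov's inequality gives $|T|\ge N/4$. Run Algorithm 1 independently on each column of $W$, with $\mu$ the corresponding column of $M$. Lemma 3.1 gives (3.2). Part (a) follows from (3.1) and Lemma 3.2 with $\Lambda=4\kappa$.

For (b), collect the vectors $y$ and $S$ into $N\times k$ matrices. We first center $S$. Whenever $t\in T$ and $f_{tj}$ is within distance less than $s$ of an integer, redefine $S_{tj}=s\sigma_{tj}$. Such an entry is not critical and has $|y_{tj}|<s$, so every entry of $y+S$ still has absolute value below $1/2$.

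The entries of $S$ in the rows $T$ are now independent. Each equals $s$ with probability $2s$, equals $-s$ with probability $2s$, and is otherwise zero. The first $n$ rows of $y$ form a matrix $y_{\le n}$ of independent uniform entries, and $k\le2n/3$. By Lemma B.1(2) and (3), with the stated probability,
$$\sigma_{\min}(y_{\le n})\ge c\sqrt N,\qquad \|S\|\le7s^{3/2}\sqrt N.$$

Let $A\in\mathbb R^{N\times N}$ have first $n$ columns $S\,y_{\le n}^\dagger$ and all other columns zero. Its nonzero rows lie in $T$, so it is strictly lower triangular. Also $Ay=S$, and for a small enough constant in $s$,
$$\|D^{1/2}AD^{-1/2}\|\le C\sqrt\kappa\,s^{3/2}\le\eta/8.$$
Define
$$H'=(1+\eta/2)\,R^\top(I+A)^\top D(I+A)R.$$
Since $(1+\frac\eta2)(1-\frac\eta8)^2\ge1$ and $(1+\frac\eta2)(1+\frac\eta8)^2\le1+\eta$, we have $H\preceq H'\preceq(1+\eta)H$. Thus $Y=(H'-H)^{1/2}$ is $\eta$-admissible.

The unit triangular factor of $H'$ is $(I+A)R$, and $(I+A)R(W-Q)=y+S$. Lemma 2.1 shows that OPTQ returns $Q$. $\square$

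### 3.2. Insights and Practical Implications

**Corollary 3.4 (A Prescribed Input).** *Fix $z\in\mathbb R^N$ and $b\in\{\pm1\}^k$, and let $a=R^{-\top}z$. In Theorem 3.3, take $M_{tj}=\operatorname{sign}(a_t)b_j$ for $t\in T$. With probability at least $1-\epsilon$, every neuron $j$ satisfies*
$$b_j\,z^\top(W_j-Q_j)\ge\delta\Big(s\sum_{t\in T}|a_t|-\|a\|\sqrt{2\log(k/\epsilon)}\Big).$$

*Proof.* Apply Hoeffding's inequality to each $a^\top\Xi_j$ and take a union bound. $\square$

On the original data, the supremum of $z^\top(w-q)$ over *all* weights is $\delta\|a\|_1/2$. If the entries of $a$ have comparable magnitudes, the corollary obtains a fraction of order $\eta^{2/3}$ of that worst case. It does so for generic weights, on all $k$ neurons, with prescribed signs.

**Corollary 3.5 (Many Reachable Outputs).** *In the setting of Theorem 3.3(a), $|\mathcal R_1(\eta)|\ge2^{sN/4-1}$ with probability at least $1-Ce^{-csN}$.*

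*Proof.* Take $\mu=0$. Except with probability $Ce^{-csN}$, the run is regular and has at least $s|T|$ critical steps. By Markov's inequality, outside a set of $w$ of probability $2Ce^{-csN}$, this event has conditional probability at least $1/2$ given $w$.

Given $w$, an output determines its critical steps and their signs. An output with $j$ critical steps therefore has conditional probability $2^{-j}$. Hence there are at least $2^{s|T|-1}$ outputs of regular runs, and Lemma 3.2 realizes each of them. $\square$

**Remark 3.6 (The Squared Error Barely Changes).** By Lemma 3.1, the expected regularized error $\mathbb E\,(w-q)^\top H(w-q)$ of the designed output is at most $1+12s^2$ times that of OPTQ on the original data. A bias of order $s$ thus costs only order $s^2$ in the quantity that OPTQ tries to minimize.

## 4. Upper Bounds over All Admissible Samples

We now show that every reachable $y$ lies close to the unit cube. A volume estimate then controls all admissible perturbations simultaneously. Set
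$$\varphi(u)=(|u|-\tfrac12)_+,\qquad \nu=\eta\sqrt\kappa\,\min\{\sqrt r,\ \log_2(2N)\}.$$
For one sample, $\nu=\eta\sqrt\kappa$. The following lemma is proved in Appendix A.2.

**Lemma 4.1.** *Let $\eta\le1$. For every $w$ and every $q\in\mathcal R_r(\eta)$, the vector $y=R(w-q)$ satisfies $\sum_t\varphi(y_t)^2\le\nu^2N$.*

**Theorem 4.2 (Limits of Steering).** *Let $w$ be generic and $0<\nu\le1$. Fix $z\in\mathbb R^N$, and write $a=R^{-\top}z$ and $Z=\max_{q\in\mathcal R_r(\eta)}z^\top(w-q)$. For an absolute constant $C$:*

*(a) $\mathbb E|\mathcal R_r(\eta)|\le\exp(3\nu^{2/3}N)$.*

*(b) $\mathbb EZ\le C\delta\nu^{1/3}\sqrt N\|a\|$, and with probability at least $1-\epsilon$,*
$$Z\le C\delta\|a\|\Big(\nu^{1/3}\sqrt N+\sqrt{\log(1/\epsilon)}\Big).$$

*(c) If $H$ is diagonal, then $\mathbb EZ\le4\delta\nu^{2/3}\sqrt N\|z\|$.*

*Proof.* Let $\rho=\nu^{2/3}\le1$. Since $w$ is uniform modulo $\mathbb Z^N$ and $\det R=1$, every measurable $F\ge0$ satisfies

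$$\mathbb E\sum_{q\in\mathbb Z^N}F(R(w-q))=\int_{\mathbb R^N}F(y)\,dy.\tag{4.1}$$

The even function $e^{-\varphi(u)^2/\rho^2}$ has integral $1+\sqrt\pi\rho\in[1,e^{2\rho}]$ and is bounded by $e^{-\varphi(u)^2}$. After normalization it is a centered sub-Gaussian density with an absolute constant. Thus, for all real $b$,
$$\int_{\mathbb R} e^{bu-\varphi(u)^2/\rho^2}du\le e^{2\rho+Cb^2}.$$

Apply (4.1) to $F(y)=\exp\big(\beta a^\top y-\sum_t\varphi(y_t)^2/\rho^2\big)$. By Lemma 4.1, the subtracted term is at most $\rho N$ on reachable outputs. Hence
$$\mathbb E\sum_{q\in\mathcal R_r(\eta)}e^{\beta z^\top(w-q)}\le\exp\big(3\rho N+C\beta^2\|a\|^2\big).$$
Taking $\beta=0$ proves (a). The sum is at least $e^{\beta Z}$, so Jensen's and Markov's inequalities, optimized over $\beta>0$, prove (b).

For (c), we have $R=I$. By homogeneity, assume that $\|z\|^2=N$. Let $u=w-q(0)$, whose entries are uniform on $[-\frac12,\frac12]$. For a reachable $q$, let $e=q(0)-q$, so that $y=u+e$.

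If $e_t\ne0$, then $|e_t|\le1+\varphi(y_t)$ and $\varphi(y_t)\ge\frac12-|u_t|$. In that case, either $\frac12-|u_t|<\rho\sqrt{|z_t|}$ or $|z_t|\le\varphi(y_t)^2/\rho^2$. Therefore
$$z^\top e\le\sum_t|z_t|\,\mathbf 1\Big\{\tfrac12-|u_t|<\rho\sqrt{|z_t|}\Big\}+\sum_t\frac{\varphi(y_t)^2}{\rho^2}+\sum_t|z_t|\varphi(y_t).$$
The first sum does not depend on $q$ and has mean at most $2\rho\sum_t|z_t|^{3/2}\le2\rho N$. The other two are at most $\rho N$ and $\nu N\le\rho N$. Since $\mathbb Ez^\top u=0$, the claim follows. $\square$

## 5. An Analysis of Randomly Rotated Data

For a diagonal Hessian, an overridden rounding changes only one weight. In general it also perturbs all later values $v_t$. We analyze this effect after a random rotation, a common preprocessing step [3].

### 5.1. The Sharp Exponent

Fix $X_0$ and $\lambda\ge\alpha\|X_0\|_F^2/N$, and let $X=X_0O$, where $O$ is Haar distributed on the orthogonal group. The matrix $K=\lambda H^{-1}$ has deterministic eigenvalues in $(0,1]$. We assume that

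$$\frac{\operatorname{Tr}K^2}N-\Big(\frac{\operatorname{Tr}K}N\Big)^2\ge\omega>0.\tag{5.1}$$

Some such assumption is needed, since $H$ is scalar when this variance vanishes. Constants in this section depend only on $\alpha$ and $\omega$.

**Theorem 5.1.** *Assume (5.1), and let $0<\eta\le1/2$. Let $w$ be generic and $z\sim\mathcal N(0,I)$, with $w,z,O$ independent. With probability at least $1-C\exp(-c\eta^{2/3}N)$:*

*(a) $\mathcal R_1(\eta)$ contains at least $\exp(c\eta^{2/3}N)$ vectors, any two of which differ in at least $cN$ coordinates.*

*(b) Some $\eta$-admissible sample $x$ satisfies $z^\top(w-q(x))\ge c\,\eta^{1/3}\delta N$.*

The main step is the following lemma, proved in Appendix A.3. Its separation constant does not depend on $s$.

**Lemma 5.2 (Separation of Two Runs).** *There is $\beta=\beta(\omega)\in(0,1/4]$ with the following property. Let $n=\lfloor\beta N\rfloor$ and $T=\{n+1,\dots,3n\}$, and suppose that $sn\ge2$. There is an event $\mathcal E$, determined by $O$, such that $\mathbb P(\mathcal E^c)\le Ce^{-cN}$ and $d_t\le2\lambda/\omega$ on $\mathcal E$ for all $t\in T$.*

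*Moreover, if $q,q'$ are outputs of Algorithm 1 with the same $(w,O)$, with $\mu=0$, and with independent signs, then*
$$\mathbb P\big(\mathcal E\text{ holds and }q,q'\text{ differ in fewer than }cN\text{ coordinates}\big)\le2e^{-csN}.$$

*Proof of Theorem 5.1.* By enlarging $C$, we may assume that $\eta^{2/3}N$ exceeds any fixed constant. Take $n$ and $T$ from Lemma 5.2. Choose $s=c\eta^{2/3}$ so that Lemma 3.2 applies with $\Lambda=2/\omega$.

Perform $J=\lceil e^{c_1sN}\rceil$ runs with the same $(w,O)$ and independent fair signs. For $c_1$ small enough, a union bound over runs and pairs of runs, using (3.1) and Lemma 5.2, shows the following. Except with probability $Ce^{-csN}$, the event $\mathcal E$ holds, all runs are regular, and their outputs $q^1,\dots,q^J$ differ pairwise in at least $cN$ coordinates. Lemma 3.2 realizes each output by one admissible sample. This proves (a).

The vectors $w-q^i$ are independent of $z$ and are pairwise at distance at least $c\sqrt N$. Their norms are at most $C\sqrt N$, because (1.2) gives
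$$\lambda\|w-q^i\|^2\le(w-q^i)^\top H(w-q^i)\le\operatorname{Tr}D\le(1+1/\alpha)N\lambda.$$
By Lemma B.1(5),
$$\mathbb E_z\max_iz^\top(w-q^i)\ge c\sqrt{N\log J}\ge c\sqrt s\,N,$$
and the maximum falls below half of this bound with probability at most $e^{-csN}$. This proves (b). $\square$

### 5.2. Insights and Practical Implications

**Corollary 5.3 (The Influence of One Sample).** *Assume standard damping and $C(\log N/N)^{3/2}\le\eta\le c$. For every $X$, with constants depending only on $\alpha$,*
$$c\,\eta^{2/3}\delta N\le\mathcal I(\eta)\le C\,\eta^{1/3}\delta N.$$
*If $H$ is diagonal, then $\mathcal I(\eta)\asymp\eta^{2/3}\delta N$. In the rotated model (5.1), averaging also over $O$, we have $\mathcal I(\eta)\asymp\eta^{1/3}\delta N$, with constants depending on $\alpha$ and $\omega$.*

*Proof.* The variance of $a_t$ is the squared norm of column $t$ of $R^{-1}$. It lies in $[1,d_t/\lambda]$, since $R^{-\top}HR^{-1}=D$ and $H\succeq\lambda I$. Hence $\mathbb E\|a\|^2\le CN$ by (1.2), and Theorem 4.2 gives all the upper bounds.

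For the general lower bound, condition on $z$ and use Theorem 3.3(a) with $M_t=\operatorname{sign}(a_t)$ on $T$. The designed output has expected error
$$s\sum_{t\in T}\mathbb E|a_t|\ge csN.$$
If its realization fails, use $x=0$. Both errors have absolute value at most $\|a\|_1$, so this loses at most $CNe^{-csN}$ in expectation. The loss is negligible because $sN\ge C\log N$.

In the rotated model, use Theorem 5.1(b), again with $x=0$ on the failure event. By Cauchy–Schwarz, that event contributes at least $-C\sqrt N e^{-csN}$, which is also negligible. $\square$

**Remark 5.4 (Samples of Ordinary Leverage).** Under (5.1), the mean leverage of the original rows lies between $\omega N/m$ and $N/m$. Take $\eta\asymp N/m\le1/2$. Theorem 5.1 shows that one sample raises the error far above its usual size $\delta\sqrt N$ whenever $m\ll N^{5/2}$. By Theorem 4.2, this fails once $m\gtrsim N^{5/2}$. The efficient construction succeeds whenever $m\ll N^{7/4}$.

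**Remark 5.5 (Comparison with Stochastic Rounding).** Suppose that $Y$ depends arbitrarily on $w$ and $z$, but is fixed before the coins of stochastic OPTQ are drawn. Apply [1, Lemma 4.2] to the augmented data. For $\lambda>0$, it gives
$$\mathbb E|z^\top(w-q)|^2\le\frac\pi2(1+\eta)\,\delta^2\,\frac{\max_td_t}\lambda\,\|z\|^2.$$
When $\max_td_t=O(\lambda)$, the error on a Gaussian input remains $O(\delta\sqrt N)$. In the rotated model, the two variants are therefore separated by a factor of order $\eta^{1/3}\sqrt N$, even for generic weights.

## 6. Conclusions and Future Work

Generic weights protect deterministic OPTQ only when the calibration data are chosen without knowledge of them. One sample of leverage $\eta$ can select among $\exp(\Theta(\eta^{2/3}N))$ outputs. These stay close together for diagonal Hessians and spread apart after a random rotation, which accounts for the exponents $2/3$ and $1/3$.

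Our model allows any vector as a sample, uses exact arithmetic, and holds the damping and column order fixed. We do not show that the samples can be realized as activations of a given network, and we have not optimized the constants. The proof of Theorem 5.1 searches exponentially many runs. Whether the exponent $1/3$ can be attained in polynomial time, or on many neurons at once, remains open.

## References

1. H. Zhang, S. Zhang, I. Colbert, and R. Saab, *Provable post-training quantization: Theoretical analysis of OPTQ and Qronos*, arXiv:2508.04853, 2025.
2. E. Frantar, S. Ashkboos, T. Hoefler, and D. Alistarh, *OPTQ: Accurate quantization for generative pre-trained transformers*, ICLR, 2023.
3. J. Chee, Y. Cai, V. Kuleshov, and C. De Sa, *QuIP: 2-bit quantization of large language models with guarantees*, NeurIPS, 2023.
4. J. Birnick, *The lattice geometry of neural network quantization*, preprint, 2025.
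5. J. Chen et al., *The geometry of LLM quantization: GPTQ as Babai's nearest plane algorithm*, arXiv:2507.18553, 2025.
6. E. George and R. Saab, *Generalization behavior of OPTQ and the role of regularization*, arXiv:2609.31560, 2026.
7. K. Egashira, M. Vero, R. Staab, J. He, and M. Vechev, *Exploiting LLM quantization*, NeurIPS, 2024.
8. X. Zhan, K. Egashira, R. Staab, M. Vero, and M. Vechev, *Widening the gap: Exploiting LLM quantization via outlier injection*, arXiv:2605.15152, 2026.
9. X. Chen, P. Zhang, J. Sun, W. Wang, and J. Wang, *Rounding-guided backdoor injection in deep learning model quantization*, arXiv:2510.09647, 2025.
10. M. Williams and N. Aletras, *On the impact of calibration data in post-training quantization and pruning*, ACL, 2024.
11. *The calibration forward is part of the artifact: Build nondeterminism and calibration-execution sensitivity in weight-only LLM quantization*, arXiv:2612.26652, 2026.
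12. R. M. Gray and T. G. Stockham, *Dithered quantizers*, IEEE Trans. Inform. Theory, 39 (1993).
13. V. Jog and V. Anantharam, *A geometric analysis of the AWGN channel with a $(\sigma,\rho)$-power constraint*, IEEE Trans. Inform. Theory, 62 (2016).
14. Z. Drmač, M. Omladič, and K. Veselić, *On the perturbation of the Cholesky factorization*, SIAM J. Matrix Anal. Appl., 15 (1994).
15. C. van Vreeswijk and H. Sompolinsky, *Chaotic balanced state in a model of cortical circuits*, Neural Comput., 10 (1998).
16. M. Rudelson and R. Vershynin, *Smallest singular value of a random rectangular matrix*, Comm. Pure Appl. Math., 62 (2009).
17. A. S. Bandeira and R. van Handel, *Sharp nonasymptotic bounds on the norm of random matrices with independent entries*, Ann. Probab., 44 (2016).
18. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

## Appendix A. Proofs of the Lemmas

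Scaling $H$ and $Y^\top Y$ by a common factor changes neither admissibility nor the output. In A.1 and A.2 we therefore assume that $\min_td_t=1$.

### A.1. Proof of Lemma 3.2

We first describe the effect of one sample. For $g\in\mathbb R^N$ with $\theta=\sum_td_tg_t^2<1$, let
$$x=\frac{R^\top Dg}{\sqrt{1-\theta}}.$$
Direct multiplication gives
$$x^\top H^{-1}x=\frac\theta{1-\theta},\qquad H+xx^\top=R^\top G^{-1}R,\qquad G=D^{-1}-gg^\top.$$
Define
$$h_t=\sum_{j<t}d_jg_jy_j,\qquad \Gamma_t=1-\sum_{j<t}d_jg_j^2.$$
We have $G_{t,<t}=-g_tg_{<t}^\top$ and $G_{<t,<t}(Dg)_{<t}=\Gamma_tg_{<t}$. By (2.2), the unit triangular factor $R_x$ of $H+xx^\top$ satisfies

$$\big(R_x(w-q)\big)_t=y_t+\frac{g_th_t}{\Gamma_t}.\tag{A.1}$$

The right side depends only on $g_1,\dots,g_t$, so we can choose $g$ sequentially. By Lemma 2.1, it suffices to make (A.1) smaller than $1/2$ in absolute value for every $t$, while keeping $\theta\le\eta/2$.

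*The first $n$ coordinates.* Let $\gamma=\sqrt{\eta/(4n)}$ and $B=\{t\le n:\frac18\le|y_t|\le\frac38\}$. Set $g_t=\gamma\operatorname{sign}(y_t)/d_t$ for $t\in B$, and $g_t=0$ for the other $t\le n$. Then
$$\sum_{t\le n}d_tg_t^2\le\eta/4.$$
For $t\le n$, we have $\Gamma_t\ge7/8$ and $0\le h_t\le3\gamma n/8$. The added term in (A.1) is thus at most $3\eta/28<1/8$ in absolute value on $B$, and it vanishes off $B$. The required inequality holds for all $t\le n$. Since $|B|\ge n/4$, we also have
$$h_{n+1}^2\ge(\gamma n/32)^2=2^{-12}\eta n.$$

*The remaining coordinates.* Regularity and the bound on $s$ give

$$\sum_td_t|S_t|\le4\Lambda s^2N\le2^{-14}\eta n,\qquad \sum_td_tS_t^2\le4\Lambda s^3N\le2^{-15}\eta^2n.\tag{A.2}$$

For $t>n$, set $g_t=\Gamma_tS_t/h_t$. We show by induction that
$$h_t^2\ge2^{-13}\eta n,\qquad 1-\eta/2\le\Gamma_t\le1\qquad(n<t\le N+1).$$
Both hold at $t=n+1$. Suppose that they hold through step $t$. For $n<j\le t$, using $|y_j|\le1$,
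$$h_{j+1}^2\ge h_j^2+2d_j\Gamma_jS_jy_j\ge h_j^2-2d_j|S_j|.$$
Summing and applying (A.2) gives $h_{t+1}^2\ge2^{-13}\eta n$. Similarly,
$$\sum_{n<j\le t}d_jg_j^2\le\frac{2^{13}}{\eta n}\sum_jd_jS_j^2\le\frac\eta4,$$
which gives the bound on $\Gamma_{t+1}$.

For $t>n$, expression (A.1) now equals $y_t+S_t$, which has absolute value below $1/2$. Finally, $\theta\le\eta/2$ implies that $x$ has leverage at most $\eta$. $\square$

### A.2. Proof of Lemma 4.1

Let $q=q(Y)$, and set
$$E=D^{-1/2}R^{-\top}Y^\top YR^{-1}D^{-1/2}.$$
Then $0\preceq E\preceq\eta I$ and $\operatorname{rank}E\le r$. Factor $I+E=U^\top\Delta U$ with $U$ unit lower triangular. Since $\Delta_{tt}\le(I+E)_{tt}\le2$, we have $I\preceq2U^\top U$, and hence $\|U^{-1}\|\le\sqrt2$.

Let $\mathcal L(B)$ denote the strictly lower triangular part of $B$. The matrix $(I+E)U^{-1}=U^\top\Delta$ is upper triangular, so
$$U^{-1}-I=-\mathcal L(EU^{-1}).$$
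If $B$ has rank at most $r$, then $\|\mathcal L(B)\|\le\|B\|_F\le\sqrt r\|B\|$. Also, dyadic splitting writes $\mathcal L(B)$ as a sum of $\lceil\log_2N\rceil$ matrices, each made of submatrices of $B$ in disjoint rows and columns. Thus $\|\mathcal L(B)\|\le\log_2(2N)\|B\|$. Together these give
$$\|U^{-1}-I\|\le\sqrt2\,\nu/\sqrt\kappa.$$

The unit triangular factor of $H+Y^\top Y$ is $D^{-1/2}UD^{1/2}R$. By Lemma 2.1, the vector $u=D^{-1/2}UD^{1/2}y$ lies in $[-\frac12,\frac12]^N$. Since $\operatorname{Tr}D=\kappa N$,
$$\Big(\sum_t\varphi(y_t)^2\Big)^{1/2}\le\|D^{1/2}(y-u)\|=\|(U^{-1}-I)D^{1/2}u\|\le\nu\sqrt N.\qquad\square$$

### A.3. Proof of Lemma 5.2

*Step 1: The leading blocks of $K$.* Write $\tau_i=\operatorname{Tr}(K^i)/N$. Let $\mathcal E_0$ be the event that
$$\|(K^i)_{\le3n,\le3n}-\tau_iI\|\le\omega/8\qquad(i=1,2).$$
The unit sphere of $\mathbb R^{3n}$ has a $1/4$-net of size at most $9^{3n}$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. Lemma B.1(4) therefore gives
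$$\mathbb P(\mathcal E_0^c)\le4\cdot9^{3n}e^{-c\omega^2N}\le Ce^{-cN}$$
when $\beta$ is small enough.

On $\mathcal E_0$, (2.2) gives $\lambda/d_t\ge\tau_1-\omega/8\ge\omega/2$ for $t\le3n$, because $\tau_1\ge\tau_2\ge\omega$. Furthermore, for $t\le3n$ and $\xi\in\mathbb R^{t-1}$,

$$\begin{aligned}\|K_{\ge t,<t}\,\xi\|^2&=\xi^\top(K^2)_{<t,<t}\,\xi-\|K_{<t,<t}\,\xi\|^2\\&\ge\Big(\tau_2-\frac\omega8-\big(\tau_1+\frac\omega8\big)^2\Big)\|\xi\|^2\ge\frac\omega2\|\xi\|^2.\end{aligned}\tag{A.3}$$

The probabilities $p_t=\mathbb P(\mathcal E_0^c\mid K_{\le t,\le t})$ form a nonnegative martingale. Define
$$\mathcal E=\mathcal E_0\cap\{p_t<1/2\text{ for all }t\le3n\}.$$
Doob's inequality gives $\mathbb P(\mathcal E^c)\le3\mathbb P(\mathcal E_0^c)$.

*Step 2: The probability of a new disagreement.* Let $\mathcal F_t$ be generated by $K_{\le t,\le t}$, $w_{\le t}$, and the signs of both runs through time $t$. By (2.1) and (2.2),
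$$v_t=w_t-K_{t,<t}K_{<t,<t}^{-1}(w-q)_{<t}.$$
Thus both runs are adapted to this filtration. Let $\ell_t$ count their disagreements through time $t$.

Fix $t\in T$, and set
$$\xi=K_{<t,<t}^{-1}(q-q')_{<t},\qquad V=K_{\ge t,<t}\,\xi.$$
Then $v_t-v_t'=V_1$. The vector $\xi$ is $\mathcal F_{t-1}$-measurable, and $\|\xi\|^2\ge\ell_{t-1}$ because $K\preceq I$.

Given $\mathcal F_{t-1}$, the law of $K$ is invariant under orthogonal conjugation of its last $N-t+1$ coordinates. Hence $V$ is conditionally spherically symmetric. If $p_{t-1}<1/2$, then (A.3) shows that $\|V\|^2\ge\omega\ell_{t-1}/2$ with conditional probability at least $1/2$. The direction of $V$ is independent of its length, and its first coordinate has magnitude at least $c/\sqrt N$ with probability at least $c$. Therefore

$$\mathbb E\big[\min\{1,|V_1|\}\mid\mathcal F_{t-1}\big]\ge c\sqrt{\ell_{t-1}/N}\qquad\text{on }\{p_{t-1}<1/2\}.\tag{A.4}$$

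For $t\in T$, Algorithm 1 almost surely sets $q_t=\lfloor v_t+\frac12-s\sigma_t\rfloor$. Given $K$, the past, and both current signs, $w_t$ is uniform modulo one. The runs therefore disagree with probability
$$\min\{1,|V_1-s(\sigma_t-\sigma_t')|\}.$$
Averaging over the four sign pairs gives at least $\frac12\min\{1,|V_1|\}+s$, since $|V_1-2s|+|V_1+2s|\ge4s$ and $4s\le1$. With (A.4), we obtain a constant $c_0>0$ such that

$$\mathbb P(\ell_t=\ell_{t-1}+1\mid\mathcal F_{t-1})\ge s+c_0\sqrt{\ell_{t-1}/N}\ \mathbf 1\{p_{t-1}<1/2\}.\tag{A.5}$$

*Step 3: Growth of the disagreement.* By the first term in (A.5), $\ell_{2n}$ stochastically dominates $\mathrm{Bin}(n,s)$. Set $\theta=\sqrt{sn/2}\ge1$. Then
$$\mathbb P(\ell_{2n}<\theta^2)\le e^{-sn/8}.$$

Suppose that $\ell=\ell_{t-1}\ge\theta^2$ and $p_{t-1}<1/2$. We have $\sqrt{\ell+1}-\sqrt\ell\ge1/(3\sqrt\ell)$, and $1-e^{-u}\ge u/2$ for $0\le u\le1$. Thus (A.5) gives
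$$\mathbb E\Big[e^{-\theta(\sqrt{\ell_t}-\sqrt{\ell_{t-1}})}\,\Big|\,\mathcal F_{t-1}\Big]\le1-c_0\sqrt{\frac\ell N}\cdot\frac\theta{6\sqrt\ell}\le e^{-c_0\theta/(6\sqrt N)}.$$

Iterate this for $2n<t\le3n$, retaining at step $t$ the indicator of the $\mathcal F_{t-1}$-measurable event $\{\ell_{2n}\ge\theta^2,\ p_j<1/2\text{ for }j<t\}$. It follows that
$$\mathbb E\Big[e^{-\theta\sqrt{\ell_{3n}}};\ \mathcal E,\ \ell_{2n}\ge\theta^2\Big]\le e^{-c_0\theta n/(6\sqrt N)}.$$
By Markov's inequality,
$$\mathbb P\Big(\mathcal E,\ \ell_{3n}\le\frac{c_0^2n^2}{144N}\Big)\le e^{-sn/8}+e^{-c_0\theta n/(12\sqrt N)}\le2e^{-csN}.$$
Since $n\ge\beta N/2$, this proves the lemma. $\square$

## Appendix B. Probabilistic Tools

The constants below are absolute. Items (1), (4), and (5) are standard; see [18].

**Lemma B.1.**

1. *(Hoeffding, Chernoff.) If the $\xi_t$ are independent, centered, and confined to intervals of length $2$, then $\mathbb P(a^\top\xi\ge u)\le e^{-u^2/(2\|a\|^2)}$ for $u\ge0$. A binomial variable $B$ of mean $\mu$ satisfies $\mathbb P(B>2\mu)\le e^{-\mu/3}$ and $\mathbb P(B<\mu/2)\le e^{-\mu/8}$.*

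2. *([16, Theorem 1.1].) If an $n\times k$ matrix has independent $\mathrm{Unif}[-\frac12,\frac12]$ entries and $k\le2n/3$, then its smallest singular value is at least $c\sqrt n$ with probability at least $1-Ce^{-cn}$.*

3. *([17, Corollary 3.12], applied to the symmetric dilation.) Let $S\in\mathbb R^{N\times k}$ have independent symmetric entries bounded by $b$ in absolute value. If the variances in every row and column sum to at most $\sigma^2$, then for $u\ge0$,*
$$\mathbb P(\|S\|\ge3\sigma+u)\le(N+k)e^{-cu^2/b^2}.$$

4. *(Concentration on the sphere.) If $A$ is symmetric with $\|A\|\le1$, and $\xi$ is uniform on the unit sphere of $\mathbb R^N$, then for $u\ge0$,*
$$\mathbb P\big(|\xi^\top A\xi-\operatorname{Tr}A/N|\ge u\big)\le2e^{-cu^2N}.$$

5. *(Sudakov minoration and Gaussian concentration.) Let $u_1,\dots,u_J$ have pairwise distances at least $d$ and norms at most $L$. For $z\sim\mathcal N(0,I)$, the variable $Z=\max_iz^\top u_i$ satisfies $\mathbb EZ\ge cd\sqrt{\log J}$ and $\mathbb P(Z\le\mathbb EZ-u)\le e^{-u^2/(2L^2)}$ for $u\ge0$.*
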